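\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{{\cal X}}
\newcommand{\Reg}{{\rm Reg}^{\rm d}_T}
\newcommand{\Fit}{{\rm Fit}^{\rm d}_T}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cube}{\mathbb{C}}
\allowdisplaybreaks

\begin{document}

\title{Minimax Dynamic Regret and the Value of Buffering in\\ Bandit Convex Optimization with Time-Varying Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers online convex optimization with time-varying losses and $N$ time-varying constraints. The learner sees one noisy loss value per slot, learns the constraints after acting, and competes with the per-slot constrained minimizers. The setting models fog computing, where constraints move because demands do. Let $P$ be the total movement of the demands, and $\Delta$ the total variation of everything else. If the constraints need only hold in the long term and $N\ge2$, the minimax dynamic regret is shown to be
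\[
\sqrt T+\Delta^{1/3}T^{2/3}+\min\{P^{1/4}T^{5/8},\,T^{2/3}\}
\]
up to logarithmic and dimension factors. It is attained in polynomial time with zero fit. This improves on the order $P^{1/3}T^{2/3}$ offered by existing methods, and it remains sub-linear for arbitrary demands. If the queues must also stay bounded and $\Delta=0$, the minimax regret is determined for every $P$ and every fixed $N$, up to a factor $T^{o(1)}$. For constant $P$ its exponent is $1-1/(3-2^{-N})$, that is, $3/5,\,7/11,\,15/23,\ldots$, and for arbitrary demands it is $(N+2)/(N+4)$. Hence, the freedom to satisfy constraints in the long term is worth a polynomial factor in regret, and it makes the exponent independent of the number of queues.
\end{abstract}

\section{Introduction}
Fog nodes in the Internet-of-Things (IoT) must decide where to process requests whose volume is hard to forecast. The latency of a decision can be measured afterwards, but a formula for it is seldom available. Unserved requests can wait in a buffer, so service has to match demand only over time.

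Chen and Giannakis \cite{cg} cast this task as bandit convex optimization (BCO) with time-varying long-term constraints, building on \cite{mahdavi,neely,clg}. Their benchmark is the sequence of per-slot minimizers. With one loss value per slot, they give dynamic regret ${\cal O}(VT^{3/4})$ and accumulated violation (fit) ${\cal O}(T^{3/4})$, where $V$ is the path length of that sequence. The formulation rests on the premise that postponing service helps a learner adapt. Two questions follow. How much regret does a moving demand force? And how much of it does postponement remove?

Later work does not settle these questions. For a fixed feasible set, the path-length bound was improved in \cite{zhao} and then to $V^{1/3}T^{2/3}$ in \cite{liu}. The latter work also attains $\Delta^{1/3}T^{2/3}$ for losses of total variation $\Delta$, which is optimal \cite{besbes}. An exact penalty turns a moving constraint into a moving loss, so demands of path length $P$ can be handled with regret of order $P^{1/3}T^{2/3}$. This is linear in $T$ once the demand fluctuates in every slot. One may instead regard the demand as an $N$-dimensional Lipschitz context, for which the minimax rate is $T^{(N+1)/(N+2)}$ \cite{akhavan}. Constraints with moving right-hand sides are studied in \cite{valls} under gradient feedback and a static benchmark. In queueing networks, regret--backlog tradeoffs under adversarial dynamics appear in \cite{liang}, and unknown utilities are learned under i.i.d.\ states in \cite{fu} and against slowly varying policies in \cite{dai}. Table~\ref{tab:comp} collects the closest bounds.

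\begin{table}[h]
\centering
\caption{Dynamic regret with one loss value per slot (lower-order factors and $\sqrt T$ terms omitted)}\label{tab:comp}
\begin{tabular}{|c|c|c|}
\hline
Reference & Constraints & Regret\\ \hline
\cite{cg} & Varying and long-term & $VT^{3/4}$, with fit $T^{3/4}$\\
\cite{liu} & Fixed & $V^{1/3}T^{2/3}$ and $\Delta^{1/3}T^{2/3}$\\
\cite{liu} with an exact penalty & Varying & $(\Delta+P)^{1/3}T^{2/3}$\\
\cite{akhavan} & Fixed, with a context in $\mathbb R^N$ & $T^{(N+1)/(N+2)}$\\ \hline
Theorem \ref{th1} (tight for $N\ge2$) & Varying and long-term & $\Delta^{1/3}T^{2/3}+\min\{P^{1/4}T^{5/8},T^{2/3}\}$, with zero fit\\
Theorem \ref{th2} (tight; $\Delta=0$) & Varying, bounded queues & $T^{1-1/(3-2^{-N})}$ for $P=1$; $T^{(N+2)/(N+4)}$ for any $P$\\ \hline
\end{tabular}
\end{table}

The contributions of this paper are as follows.

\textbf{c1)} We split the variation of a constraint into that of its level and that of its shape. For long-term constraints, we find the minimax dynamic regret in terms of both. The lower bound uses demands whose shadow prices form a martingale, so that no buffer can exploit them (Theorem~\ref{th1}).

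\textbf{c2)} For bounded queues, we find the minimax exponent for all $P$ and $N$. The algorithm learns the local geometry of the optimal cost, and it does not need to know $P$. Its analysis rests on a sharp count of the nearly affine regions of a convex function that a curve can visit (Theorem~\ref{th2} and Lemma~\ref{lem:pack}).

\textbf{c3)} Comparing the two results quantifies the benefit of long-term constraints (Corollary~\ref{cor}).

Several ingredients come from earlier work. All algorithms call the static solver of \cite{fokkema}, and restarting it in blocks follows \cite{besbes}. Algorithm~\ref{alg1} combines the method of multipliers \cite{rock} with optimistic prediction \cite{rakhlin}, which was used with budget constraints in \cite{anderson}. The stopping rule is of the kind used in budgeted allocation \cite{balseiro}. The cells of Algorithm~\ref{alg3} are versions of Macbeath regions \cite{macbeath,arya}, whose count without a curve is the classical $\epsilon^{-N/2}$ of polytope approximation \cite{dudley}. We count them using the log-Laplace transform, as analyzed in \cite{be}. Lemma~\ref{lem:info} is a form of Assouad's method.

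\emph{Notation}. $\|\cdot\|$ is the Euclidean norm, and $\|u\|_H^2:=u^\top Hu$. Vector inequalities and $[\cdot]^+$ act entry-wise. We write $\cube:=[-1,1]^N$, and ${\cal P}_\Lambda$ for the projection onto $\Lambda$. The positive constants $c$ and $K$ depend only on $N$ and the Slater margin $\eta$, and may change between occurrences.

\section{Bandit Learning with Moving Constraints}

\subsection{Online learning under partial feedback}
In slot $t=1,\ldots,T$, the learner picks $x_t$ from a known convex body $\X\subset\mathbb R^d$. It then observes a value $Y_t=f_t(x_t)+\xi_t$ and the constraint function $g_t:\X\to\mathbb R^N$. As in \cite{cg}, the task is
\begin{equation}\label{eq:prob}
\min_{\{x_t\in\X\}}\ \sum_{t=1}^Tf_t(x_t)\quad\text{s. to}\quad\sum_{t=1}^Tg_t(x_t)\le0 .
\end{equation}
The learner knows a safe action $\tilde x$ with $g_t(\tilde x)\le-\eta\one$ for all $t$. Every constraint can then be written as
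\[
g_t(x)=a_t(x)+b_t,\qquad b_t:=g_t(\tilde x).
\]
We call $b_t$ the \emph{level}, or demand, and $a_t$ the \emph{shape}. The variation of the environment is measured by
\begin{equation}\label{eq:var}
\sum_{t=2}^T\|b_t-b_{t-1}\|\le P,\qquad \sum_{t=2}^T\Delta_t\le\Delta,
\end{equation}
where $\Delta_t:=\sup_x|f_t(x)-f_{t-1}(x)|+\sup_x\|a_t(x)-a_{t-1}(x)\|_\infty$. Throughout, $\bar P:=\max\{P,T^{-1/2}\}$.

\subsection{Motivating setup: offloading in a fog network}
In the fog model of \cite{cg}, $x_t$ lists the amounts processed locally, sent to neighbors, and sent to the cloud. The $n$th entry of $g_t(x_t)$ is the work entering node $n$ minus the work leaving it. The shape is a fixed linear map given by the network topology, and $P$ is the path length of the arrival vector. If the cloud links can carry more than the peak arrivals, using them at full rate is a safe action. The queues evolve as
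\[
q_1=0,\qquad q_{t+1}=[q_t+g_t(x_t)]^+ .
\]
Problem \eqref{eq:prob} places no limit on $q_t$ along the way. We study both this formulation and the one in which $q_t$ must remain bounded.

\section{Online Bandit Methods}
Let $\mathsf{BCO}({\cal K},n)$ denote a fresh run of the solver of \cite{fokkema} on a convex body $\cal K$ with horizon $n$. Its losses are rescaled to $[0,1]$, and its regret is at most $C\sqrt n$ with high probability (Lemma~\ref{lem:solver}).

\subsection{Bandit method of multipliers for long-term constraints}
Let $\Lambda:=\{\mu\ge0:\|\mu\|_1\le1/\eta\}$, and set
\begin{equation}\label{eq:par}
M:=\Big\lceil\max\big\{\min\{\bar P^{1/2}T^{1/4},T^{1/3}\},\,\Delta^{2/3}T^{1/3}\big\}\Big\rceil,\quad
L:=\Big\lceil\frac TM\Big\rceil,\quad h:=\frac{\bar P}M,\quad \kappa:=\frac1{\eta h\sqrt M}.
\end{equation}
If $\bar P\le T^{1/6}$, we use Algorithm~\ref{alg1}. It freezes the constraint until the demand has moved by $h$, and it minimizes an augmented Lagrangian with the penalty
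\[
\phi_\lambda(u):=\max_{\mu\in\Lambda}\Big\{\mu^\top u-\frac1{2\kappa}\|\mu-\lambda\|^2\Big\}.
\]
The multiplier is then updated with the \emph{true} violations. This cancels the error of freezing to first order, leaving $\kappa h^2$ per slot in place of $h$.

\begin{algorithm}[h]
\caption{Bandit method of multipliers}\label{alg1}
\begin{algorithmic}[1]
\State Play $\tilde x$ in slot $1$. Set $s=1$ and $\lambda=0$.
\Loop
\State From slot $s+1$, run $\mathsf{BCO}(\X,L)$ on the losses $F_t:=f_t+\phi_\lambda\circ g_s$.
\State End the block after $L$ slots, or after a slot with $\|b_t-b_s\|>h$. Such a slot is \emph{discarded}.
\State With $I$ the other slots of the block, set $\lambda\gets{\cal P}_\Lambda\big(\lambda+\frac\kappa{2L}\sum_{t\in I}g_t(x_t)\big)$.
\State Set $s$ to the last slot of the block.
\EndLoop
\end{algorithmic}
\end{algorithm}

If $\bar P>T^{1/6}$, we use Algorithm~\ref{alg2}, which serves the average demand with a delay of one block.

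\begin{algorithm}[h]
\caption{Delayed averaging}\label{alg2}
\begin{algorithmic}[1]
\State Split time into blocks of $L$ slots. Play $\tilde x$ in block $1$.
\For{$k=1,2,\ldots$}
\State Let $\hat g_k$ be the average of the functions $g_t$ over block $k$.
\State In block $k+1$, run $\mathsf{BCO}(\X,L)$ on the losses $f_t+\eta^{-1}\|[\hat g_k]^+\|_\infty$.
\EndFor
\end{algorithmic}
\end{algorithm}

Both algorithms run under a \emph{guard}. Let $\sigma_\tau:=\|[\sum_{t\le\tau}g_t(x_t)]^+\|_\infty$. At the first $\tau\ge0$ with $\sigma_\tau+1>\eta(T-\tau-1)$, the guard stops the algorithm and plays $\tilde x$ in all remaining slots.

\subsection{Cell refinement for bounded queues}\label{sec:cells}
Here $\Delta=0$, so $f_t=f$ and $a_t=a$. The optimal cost of serving a demand $y\le0$ is
\[
v(y):=\min\{f(x):x\in\X,\ a(x)+y\le0\}.
\]
This function is convex and unknown. On a region where $v$ is nearly affine, it costs little to over-serve in one slot and under-serve in the next. The algorithm uses this freedom to estimate $v$ more precisely, which reveals smaller regions where $v$ is closer to affine.

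Put $A:=\lceil e^{\sqrt{\log T}}\rceil$, $\alpha_\ell:=2A^{-\ell}$ and $n_\ell:=\lceil(64C/\alpha_{\ell+1})^2\rceil$. A \emph{cell} of depth $\ell$ is a parallelotope $b^0+B\cube$, where $B$ is an invertible matrix. Its \emph{core} is $b^0+\frac14B\cube$. Its \emph{grid} consists of the $J:=(64A+1)^N$ points $b^0+Bu$ with $u\in\frac12\cube\cap\frac1{64A}\mathbb Z^N$. Each grid point $z$ owns a solver $\mathsf{BCO}(\{x\in\X:a(x)+z\le0\},\min\{n_\ell,T\})$ for the loss $f$.

\emph{Using a cell.} Time is split into frames of four slots, and the frames assigned to a cell are grouped into rounds of $J$ frames. At the start of a round, the solver at each grid point $z$ proposes a query $x_z$. Each frame of the round is devoted to a different $z$. To serve a demand $\bar b$ in the core, write
\[
\frac{4\bar b-z}3=\sum_{z'}w_{z'}z'
\]
as a convex combination of grid points. This is possible since the left-hand side lies in $b^0+\frac12B\cube$. Play $x_z$ once and return the observation to its solver. Then play $\sum_{z'}w_{z'}x_{z'}$ three times.

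\emph{Completing a cell.} A cell is \emph{complete} after $n_\ell$ rounds. Let $\hat v_z$ be the mean observation of the solver at $z$. Let $\hat v$ be the lower convex envelope of the points $(z,\hat v_z)$, which is defined on $b^0+\frac12B\cube$.

\emph{Creating a cell.} Cells of depth $0$ have $B=\frac\eta{2\sqrt N}I$. To create a child, centered at a point $b'$ in the core of a complete cell of depth $\ell$, form the symmetric polytope
\[
\hat D:=\big\{u\in\tfrac14B\cube:\ \hat v(b'+u)+\hat v(b'-u)-2\hat v(b')\le\alpha_{\ell+1}/2\big\}.
\]
Choose $B'$ with $B'\cube\subseteq\hat D\subseteq2NB'\cube$, for instance from an approximate John ellipsoid. The child is $b'+B'\cube$, and it has depth $\ell+1$.

\begin{algorithm}[h]
\caption{Cell refinement}\label{alg3}
\begin{algorithmic}[1]
\State Play $\tilde x$ in the first frame. Also play $\tilde x$ in the last $\lceil10/\eta\rceil$ slots, overriding the steps below.
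\For{each later frame}
\State Let $\bar b$ be the average level of the preceding frame.
\For{$\ell=0,1,\ldots$}
\State If no core of depth $\ell$ contains $\bar b$, create a cell centered at $\bar b$ (for $\ell\ge1$, as a child of the cell just selected).
\State Select the oldest cell of depth $\ell$ whose core contains $\bar b$.
\State If it is not complete, use it to serve $\bar b$ and go to the next frame.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

For fixed $N$, the work outside the solver consists of convex programs and polytope computations of size polynomial in $T$.

\section{Performance Analysis}

\subsection{Metrics}
Let $x_t^*$ minimize $f_t$ over $\{x\in\X:g_t(x)\le0\}$. Following \cite{cg}, the dynamic regret and the fit are
\[
\Reg:=\E\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad \Fit:=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]^+\Big\|.
\]
Zero fit means that the constraint in \eqref{eq:prob} holds. The \emph{backlog} is $\max_t\|q_t\|_\infty$. It equals the largest violation of any one constraint accumulated over any interval of slots.

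\subsection{Main results}
We take $T\ge2$ and make the following assumptions.

\noindent\textbf{(as1)} \emph{The functions $f_t:\X\to[0,1]$ and $g_t:\X\to[-1,1]^N$ are continuous, convex, and fixed before the first slot. Given the past and $x_t$, the noise satisfies $\E e^{s\xi_t}\le e^{s^2/2}$ for all real $s$.}

\noindent\textbf{(as2)} \emph{The learner knows $\tilde x\in\X$ and $\eta\in(0,1]$ such that $g_t(\tilde x)\le-\eta\one$ for all $t$.}

\noindent\textbf{(as3)} \emph{The bounds \eqref{eq:var} hold, with $P\ge0$ and $0\le\Delta\le T$.}

No smoothness or strong convexity is assumed. Since $b_t\in{\cal B}:=[-1,-\eta]^N$, the choice $P=\sqrt NT$ allows arbitrary demands. The lower bounds use $\X=[0,1]^N\times[-1,1]$, $\eta=1/2$, and standard Gaussian noise.

\begin{theorem}[long-term constraints]\label{th1}
Assume (as1)--(as3), and define
\[
\boxed{\,R_T:=\Delta^{1/3}T^{2/3}+\min\{\bar P^{1/4}T^{5/8},\,T^{2/3}\}.\,}
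\]
(a) With the parameters \eqref{eq:par} and the guard, Algorithm~\ref{alg1} (if $\bar P\le T^{1/6}$) or Algorithm~\ref{alg2} (otherwise) has $\Fit=0$ on every sample path, and
\[
\Reg\le\eta^{-1}d^{3.5}\,{\rm polylog}(d,T)\,R_T .
\]
(b) If $N\ge2$, then for every algorithm there is an instance on which $\Reg+\E[\Fit]\ge cR_T/\sqrt{\log T}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:th1}.
\end{IEEEproof}

The upper bound has no explicit dependence on $N$. Its demand term is polynomially smaller than $P^{1/3}T^{2/3}$ whenever $P$ is polynomially larger than $T^{-1/2}$. By (b), tolerating a fit of smaller order than $R_T/\sqrt{\log T}$ does not improve the rate.

For bounded queues, put $\omega_k:=2^{k-N}$ and
\begin{equation}\label{eq:N}
{\cal N}(\epsilon):=\min_{0\le k\le N}\ (\bar P/\epsilon)^{1-\omega_k}\,\epsilon^{-k\omega_k/2}.
\end{equation}
Let $\epsilon_*$ be the solution of ${\cal N}(\epsilon)=T\epsilon^2$, that is,
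\[
\boxed{\ \epsilon_*=\min_{0\le k\le N}\Big(\frac{\bar P^{\,1-\omega_k}}T\Big)^{1/(3+(k/2-1)\omega_k)}.\ }
\]
The term $k=0$ gives $\epsilon_*\le\bar P$, and the term $k=N$ gives $\epsilon_*\le T^{-2/(N+4)}$. If $P\le T^{-1/2}$, then $\epsilon_*=T^{-1/2}$.

\begin{theorem}[bounded queues]\label{th2}
Fix $N\ge1$ and $\eta$, and assume (as1)--(as3) with $\Delta=0$.

(a) Algorithm~\ref{alg3}, which does not use $P$, has backlog at most $10$ and $\Fit=0$ on every sample path. Moreover,
\[
\Reg\le{\rm poly}(d)\,e^{K\sqrt{\log T}}\,T\epsilon_* .
\]
(b) Every algorithm whose backlog never exceeds $c/\epsilon_*$ has $\Reg\ge cT\epsilon_*$ on some instance. This holds even if all demands are announced in advance.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:th2}.
\end{IEEEproof}

Part (b) covers every constant buffer once $T$ is large. Evaluating the two rates at $P=1$ and at $P=\sqrt NT$ gives the following comparison.

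\begin{corollary}[value of buffering]\label{cor}
Let $N\ge2$ be fixed and $\Delta=0$. The minimax dynamic regret with zero fit is $T^{\beta+o(1)}$, where $\beta$ is as follows.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
 & $P=1$ & Arbitrary demands\\ \hline
No limit on the backlog & $5/8$ & $2/3$\\
Backlog at most a constant $Q\ge10$ & $1-1/(3-2^{-N})$ & $(N+2)/(N+4)$\\ \hline
\end{tabular}
\end{center}
\end{corollary}

\begin{remark}[Origin of the exponents]
Informally, the adversary poses $n$ unrelated learning problems, which forces regret $T\epsilon$ with $\epsilon=\sqrt{n/T}$. Two problems are unrelated when the change of demand times the change of shadow price is at least $\epsilon$. An unlimited buffer can exploit any predictable price change, so the price should be a bounded martingale, with steps $n^{-1/2}$. Demand steps are $P/n$. This gives $\epsilon=Pn^{-3/2}$ and the exponent $5/8$. Against a bounded buffer the price may sweep its range many times, and each added constraint supplies a new, faster direction in which to sweep. This produces the term $2^{-N}$.
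\end{remark}

\begin{remark}[Unknown $P$]
Theorem~\ref{th1}(a) holds without knowledge of $P$. Start with the guess $T^{-1/2}$. Restart with a doubled guess whenever the path observed in the current run exceeds it, and use Algorithm~\ref{alg2} once the guess exceeds $T^{1/6}$. The quantity $W_\tau$ in Lemma~\ref{lem:guard} is subadditive over runs. There are ${\cal O}(\log T)$ runs, and the guess never exceeds $2\bar P$. A single guard around the whole scheme therefore gives the same bound with one more logarithm.
\end{remark}

\begin{remark}[Scope]
The losses here are controlled through their variation $\Delta$, whereas \cite{cg} controls the variation $V$ of the minimizers. Neither quantity bounds the other in general. The lower bounds use losses that couple the nodes, so they do not rule out better rates for additive latency models.
\end{remark}

\section{Conclusions and Open Questions}
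The regret forced by a moving demand has been determined under two service requirements. With long-term constraints it is $\sqrt T+\min\{P^{1/4}T^{5/8},T^{2/3}\}$ for any $N\ge2$. With bounded queues its exponent grows with $N$. For a ten-node network with arbitrary arrivals, the two worst-case rates are $T^{2/3}$ and $T^{6/7}$. It remains open to find the joint dependence on $P$ and an intermediate buffer size, to extend Theorem~\ref{th2} to $\Delta>0$, and to reduce its $T^{o(1)}$ factor to logarithms.

\appendix

\subsection{Supporting lemmas}

\begin{lemma}[static solver]\label{lem:solver}
For $\delta\in(0,1)$ there is $C=d^{3.5}{\rm polylog}(d,T,1/\delta)\ge1$ with the following property. Let $n\le T$, and let the convex losses $\ell_1,\ldots,\ell_n:{\cal K}\to[0,1]$ be fixed before the run and observed with noise as in (as1). With probability at least $1-\delta$, the queries of $\mathsf{BCO}({\cal K},n)$ satisfy
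\[
\sum_{j\le i}\big(\ell_j(x_j)-\ell_j(x)\big)\le C\sqrt n\quad\text{for all }i\le n,\ x\in{\cal K},
\qquad\text{and}\qquad\Big|\sum_{j\le n}\xi_j\Big|\le C\sqrt n .
\]
\end{lemma}
\begin{IEEEproof}
For $i=n$, the first bound is \cite[Theorem 1]{fokkema}, after halving the observations to meet the noise normalization used there. That algorithm runs in polynomial time given a membership oracle for $\cal K$. For $i<n$, replace the later losses by zero, which does not change the law of the first $i$ queries. A union bound over $i$ and Azuma's inequality finish the proof.
\end{IEEEproof}

When a run is left unfinished, we complete it with noiseless answers for the purpose of analysis.

\begin{lemma}[guard]\label{lem:guard}
For an unguarded algorithm, define
\[
W_\tau:=\max_{\mu\in\Lambda}\sum_{t\le\tau}\big(f_t(x_t)-f_t(x_t^*)+\mu^\top g_t(x_t)\big).
\]
If $\max_{0\le\tau\le T}W_\tau\le W$ with probability at least $1-1/T$, then the guarded algorithm has $\Fit=0$ always, and $\Reg\le W+3/\eta$.
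\end{lemma}
\begin{IEEEproof}
Let $\tau\le T-1$ be the stopping index. Then $\sigma_\tau\le\eta(T-\tau)$. This is clear if $\tau=0$, and otherwise $\sigma_\tau\le\sigma_{\tau-1}+1\le\eta(T-\tau)$. The remaining slots therefore remove all violation. They add regret at most $T-\tau<\sigma_\tau/\eta+2/\eta$. Since $W_\tau$ equals the regret up to slot $\tau$ plus $\sigma_\tau/\eta$, the total is at most $W_\tau+2/\eta$. The failure event contributes at most $1$.
\end{IEEEproof}

For a convex $v:(-\infty,0]^N\to[0,1]$ and $b\in{\cal B}$, define
\[
D_\epsilon(b):=\{u:\ \|u\|\le\eta/2,\ \ v(b+u)+v(b-u)-2v(b)\le\epsilon\}.
\]
This set is convex and symmetric, and it grows with $\epsilon$. The second difference is convex in $u$ and vanishes at $u=0$, so $sD_\epsilon(b)\subseteq D_{s\epsilon}(b)$ for $0\le s\le1$. The next lemma is the main geometric step.

\begin{lemma}[packing along a curve]\label{lem:pack}
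Let $0<\epsilon\le\min\{1,\bar P\}$ and $0<\gamma\le1$. Suppose that $b^1,\ldots,b^n\in{\cal B}$ lie on a curve of length at most $\bar P$, and that $b^j-b^i\notin\gamma D_\epsilon(b^i)$ whenever $i<j$. Then
\[
n\le K\gamma^{-N}\log^{2N}(2/\epsilon)\,{\cal N}(\epsilon).
\]
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: smoothing.} Let ${\cal Y}:=[-2,-\eta/2]^N$ and $v^*(\lambda):=\max_{y\in{\cal Y}}\{\lambda^\top y-v(y)\}$. For $y\in\mathbb R^N$, put
\[
\psi(y):=\log\int_{\|\lambda\|\le1+2/\eta}\exp\Big(\frac{\lambda^\top y-v^*(\lambda)}\epsilon\Big)\,d\lambda .
\]
For $y\in{\cal Y}$, the function $\lambda\mapsto\lambda^\top y-v^*(\lambda)$ is $4\sqrt N$-Lipschitz. Its maximum is $v(y)$, attained at a subgradient of $v$. That subgradient has norm at most $2/\eta$, because $v$ takes values in $[0,1]$ on the ball of radius $\eta/2$ about $y$. Integrating over the $\epsilon$-ball about the subgradient, and over the whole domain, gives
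\begin{equation}\label{eq:approx}
|\epsilon\psi(y)-v(y)|\le K\epsilon\log(2/\epsilon),\qquad y\in{\cal Y}.
\end{equation}

The first three derivatives of $\psi$ are the mean, covariance and third central moment of $\lambda/\epsilon$ under a log-concave law. In particular, $\|\nabla\psi\|\le K/\epsilon$ and $\nabla^2\psi\preceq K\epsilon^{-2}I$. A centered real log-concave variable satisfies $|\E X^3|\le2(\E X^2)^{3/2}$ \cite{be}, so $\psi$ is self-concordant. Put $\rho:=\min\{\bar P,\eta\}\ge\eta\epsilon$ and $H(y):=\nabla^2\psi(y)+\rho^{-2}I$. Adding a convex quadratic preserves self-concordance. Hence \cite[Theorem 2.1.1]{nn},
\begin{equation}\label{eq:sc}
(1-s)^2H(y)\preceq H(y+u)\preceq(1-s)^{-2}H(y)\qquad\text{if }\|u\|_{H(y)}\le s<1 .
\end{equation}

Let $b\in{\cal B}$ and $\|u\|_{H(b)}\le1/2$. Then $\|u\|\le\eta/2$, and \eqref{eq:sc} gives $\psi(b+u)+\psi(b-u)-2\psi(b)\le1$. By \eqref{eq:approx}, $u\in D_{K\epsilon\log(2/\epsilon)}(b)$. It follows that $\gamma D_\epsilon(b)$ contains $\{u:\|u\|_{H(b)}\le\gamma'\}$, where $\gamma':=c\gamma/\log(2/\epsilon)\le1/2$.

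The ellipsoids $E_i:=\{y:\|y-b^i\|_{H(b^i)}\le\gamma'/4\}$ are pairwise disjoint. Indeed, if $E_i$ and $E_j$ met with $i<j$, two uses of \eqref{eq:sc} would give $\|b^j-b^i\|_{H(b^i)}\le(1+(8/7)^2)\gamma'/4<\gamma'$, contrary to the hypothesis.

\emph{Step 2: counting inside a ball.} Write the eigenvalues of $H(b^i)$ as $h_1^{-2},\ldots,h_N^{-2}$, where $\rho\ge h_1\ge\cdots\ge h_N\ge c\epsilon$. Divide the points into at most $K\log^N(2/\epsilon)$ classes, within which each $h_l$ varies by at most a factor of two. Fix one class. Let $n'$ be its size, and let $h_1,\ldots,h_N$ be the values at one of its points.

Take any center $y_0$ and any radius $r\le K\rho$. The map
\[
y\mapsto(r^{-1}+\epsilon\rho^{-2})(y-y_0)+\epsilon\nabla\psi(y)
\]
is the gradient of a strictly convex function, so it is injective. Its Jacobian is $r^{-1}I+\epsilon H(y)$. On the ball $\|y-y_0\|\le2r$ its norm is at most $K$. By change of variables,
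\[
\int_{\|y-y_0\|\le2r}\det\big(r^{-1}I+\epsilon H(y)\big)\,dy\le K .
\]
Suppose that $b^i$ is in the class and $\|b^i-y_0\|\le r$. The part of $E_i$ within distance $r$ of $b^i$ has volume at least $c\gamma'^N\prod_l\min\{h_l,r\}$. On that part, \eqref{eq:sc} bounds the determinant below by $c\prod_l(r^{-1}+\epsilon h_l^{-2})$. Since the $E_i$ are disjoint, the number of points of the class within distance $r$ of $y_0$ is at most
\begin{equation}\label{eq:ball}
K\gamma'^{-N}\prod_{l:\,h_l<r}\Big(\frac{h_l}r+\frac\epsilon{h_l}\Big)^{-1}.
\end{equation}

\emph{Step 3: combining $N+1$ scales.} Put $u_l:=h_l/\epsilon\ge c$. Each factor in \eqref{eq:ball} is at most $\min\{u_l,\sqrt{r/\epsilon}\}$. Fix $k\in\{0,\ldots,N\}$. All the points lie in one ball of radius $r=K\rho>h_1$, so
\begin{equation}\label{eq:glob}
n'\le K\gamma'^{-N}\,\epsilon^{-k/2}\prod_{l>k}u_l .
\end{equation}
For each $j\in\{1,\ldots,N\}$, the curve is covered by $1+\bar P/h_j\le2\bar P/h_j$ balls of radius $h_j$. Using \eqref{eq:ball} with $r=h_j$ gives
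\begin{equation}\label{eq:loc}
n'\le K\gamma'^{-N}\,\frac{\bar P}\epsilon\,u_j^{-1}\prod_{l>j}u_l .
\end{equation}
Take the geometric mean of \eqref{eq:glob}, with weight $2^{k-N}$, and of \eqref{eq:loc} for $j=k+1,\ldots,N$, with weights $2^{j-1-N}$. The weights sum to one. For each $l>k$, the resulting exponent of $u_l$ is
\[
2^{k-N}+\sum_{j=k+1}^{l-1}2^{j-1-N}-2^{l-1-N}=0 .
\]
Thus $n'\le K\gamma'^{-N}(\bar P/\epsilon)^{1-\omega_k}\epsilon^{-k\omega_k/2}$. Minimizing over $k$ and summing over the classes proves the lemma.
\end{IEEEproof}

The last two lemmas serve the lower bounds. In them, actions are written $x=(y,w)\in[0,1]^N\times[-1,1]$, and $\tilde x=(\one,0)$.

\begin{lemma}[information]\label{lem:info}
Let $\theta=(\theta_j)$ be finitely many independent uniform signs. Let $S=(S_1,\ldots,S_T)$ be a random sequence of indices independent of $\theta$, and put $\tau_j:=|\{t:S_t=j\}|$. Suppose that the noise is standard Gaussian, that the constraints are determined by $S$, and that $|f_t-f_t^0|\le\epsilon$ for functions $f_t^0$ not depending on $\theta$. Then, for every algorithm and every event $\cal E$ determined by $S$,
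\[
\E\sum_{t=1}^T(1+\theta_{S_t}w_t)\ge T\Pr({\cal E})-2\epsilon\Big(T\,\E\Big[1_{\cal E}\sum_j\tau_j^2\Big]\Big)^{1/2}.
\]
This holds even if the algorithm knows $S$ in advance.
\end{lemma}
\begin{IEEEproof}
Let $m_{j,t}$ be the conditional mean of $\theta_j$ given $S$, the algorithm's random seed, and $Y_1,\ldots,Y_t$. Compare with the experiment whose losses are $f_t^0$. By the chain rule, the mutual information between $\theta$ and all these data is at most $T\epsilon^2/2$. As the signs are independent, this also bounds the sum of the informations about the individual $\theta_j$. Pinsker's inequality gives $\sum_j\E m_{j,T}^2\le T\epsilon^2$, and Doob's inequality gives $\sum_j\E\max_tm_{j,t}^2\le4T\epsilon^2$.

Each term $1+\theta_{S_t}w_t$ is nonnegative, and its conditional mean is at least $1-|m_{S_t,t-1}|$. So the left-hand side is at least $T\Pr({\cal E})-\E[1_{\cal E}\sum_j\tau_j\max_t|m_{j,t}|]$. Now apply the Cauchy--Schwarz inequality.
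\end{IEEEproof}

\begin{lemma}[hard losses]\label{lem:hard}
Let $\epsilon>0$, the integers $m_i\ge1$ and the numbers $h_i>0$ satisfy
\begin{equation}\label{eq:cond}
m_ih_i\le1/2,\qquad4\epsilon m_i\le h_i,\qquad i=1,\ldots,N .
\end{equation}
For $j\in\prod_i\{1,\ldots,m_i\}$, define the demand $z_j:=(h_ij_i)_i$ and the price $p_j:=(4\epsilon j_i/h_i)_i\in[0,1]^N$. Given signs $\theta_j$ and indices $S_t$, let $g_t(y,w):=z_{S_t}-y$ and $f_t:=\frac12+\frac1{4N}F$, where
\[
F(y,w):=\max_j\big\{p_j^\top(y-z_j/2)+\epsilon\theta_jw\big\}.
\]
Then (as1) and (as2) hold with $\eta=1/2$, we have $\Delta=0$, and Lemma~\ref{lem:info} applies. Moreover,
\begin{equation}\label{eq:hard}
4N\big(f_t(x_t)-f_t(x_t^*)\big)\ge\epsilon(1+\theta_{S_t}w_t)-p_{S_t}^\top g_t(x_t).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The function $F$ is convex and $|F|\le2N$. Replacing $\theta$ by $0$ changes it by at most $\epsilon$. This gives the first claims. Let $j=S_t$. For every index $j'$,
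\[
p_{j'}^\top(z_j-z_{j'}/2)=2\epsilon(\|j\|^2-\|j-j'\|^2).
\]
Hence the feasible point $(z_j,-\theta_j)$ has $F\le2\epsilon\|j\|^2-\epsilon$. On the other hand, the $j$th term of the maximum gives $F(x_t)\ge2\epsilon\|j\|^2-p_j^\top g_t(x_t)+\epsilon\theta_jw_t$. Subtracting yields \eqref{eq:hard}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th1}}\label{app:th1}
We have $1\le M\le T$, $L\le2T/M$ and $\sqrt{TM}={\cal O}(R_T)$. Also $L\Delta\le2\sqrt{TM}$, since $M^{3/2}\ge\Delta\sqrt T$. Take $\delta=T^{-2}$ in Lemma~\ref{lem:solver}. The losses of each run are fixed at its start, so with probability at least $1-1/T$ all runs satisfy that lemma. Their losses range over intervals of length at most $3/\eta$. By Lemma~\ref{lem:guard}, part (a) follows once we show that $W_\tau={\cal O}(C\sqrt{TM}/\eta)$ for all $\tau$ on this event.

\textbf{Upper bound for Algorithm \ref{alg1}:}
The function $\phi_\lambda$ is convex and nondecreasing, and $|\phi_\lambda\circ g_s|\le1/\eta$. So each $F_t$ is convex, with range as stated. Fix a block with reference slot $s$ and multiplier $\lambda$. Let $I=\{s+1,\ldots,s+n\}$ be an initial segment of its non-discarded slots. Put $e_t:=b_t-b_s$ and $\Delta_I:=\sum_{t\in I}\Delta_t$. For $t,u\in I$ and $x\in\X$,
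\begin{equation}\label{eq:freeze}
\|e_t\|\le h,\qquad\|g_t(x)-g_s(x)-e_t\|_\infty\le\Delta_I,\qquad|f_t(x)-f_u(x)|\le\Delta_I .
\end{equation}
In particular, $g_s(x_u^*)\le-e_u+\Delta_I\one$. Therefore,
\[
\phi_\lambda(g_s(x_u^*))\le\frac{\Delta_I}\eta+\max_{\mu\in\mathbb R^N}\Big\{-\mu^\top e_u-\frac{\|\mu-\lambda\|^2}{2\kappa}\Big\}\le\frac{\Delta_I}\eta-\lambda^\top e_u+\frac{\kappa h^2}2 .
\]
Apply Lemma~\ref{lem:solver} with the comparator $x_u^*$, and average over $u\in I$. This gives
\begin{equation}\label{eq:up}
\sum_{t\in I}\big(f_t(x_t)-f_t(x_t^*)+\phi_\lambda(g_s(x_t))+\lambda^\top e_t\big)\le\frac{n\kappa h^2}2+\frac{2n\Delta_I+3C\sqrt L}\eta .
\end{equation}
Let $G:=\sum_{t\in I}g_t(x_t)$ and $\lambda^+:={\cal P}_\Lambda(\lambda+\frac\kappa{2L}G)$. Choose $\mu=\lambda^+$ in the definition of $\phi_\lambda$, and use \eqref{eq:freeze} and Young's inequality:
\begin{align}
\phi_\lambda(g_s(x_t))+\lambda^\top e_t
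&\ge(\lambda^+)^\top g_t(x_t)-\frac{\Delta_I}\eta-(\lambda^+-\lambda)^\top e_t-\frac{\|\lambda^+-\lambda\|^2}{2\kappa}\nonumber\\
&\ge(\lambda^+)^\top g_t(x_t)-\frac{\Delta_I}\eta-\frac{\|\lambda^+-\lambda\|^2}\kappa-\frac{\kappa h^2}2 .\label{eq:low}
\end{align}
The point $\lambda^+$ maximizes the strongly concave function $\mu^\top G-\frac L\kappa\|\mu-\lambda\|^2$ over $\Lambda$. Since $n\le L$, for every $\mu\in\Lambda$ we have
\begin{equation}\label{eq:three}
(\lambda^+)^\top G-\frac n\kappa\|\lambda^+-\lambda\|^2\ge\mu^\top G-\frac L\kappa\big(\|\mu-\lambda\|^2-\|\mu-\lambda^+\|^2\big).
\end{equation}
Combining \eqref{eq:up}--\eqref{eq:three},
\[
\sum_{t\in I}\big(f_t(x_t)-f_t(x_t^*)+\mu^\top g_t(x_t)\big)\le\frac L\kappa\big(\|\mu-\lambda\|^2-\|\mu-\lambda^+\|^2\big)+n\kappa h^2+\frac{3L\Delta_I+3C\sqrt L}\eta .
\]
At most $P/h\le M$ blocks end with a discarded slot, and at most $T/L\le M$ have full length. Slot $1$ and each discarded slot add at most $2/\eta$ to $W_\tau$. Sum over the blocks, truncating the last one at $\tau$. The distance terms telescope, and $\|\mu\|\le1/\eta$. Hence,
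\[
W_\tau\le\frac L{\kappa\eta^2}+T\kappa h^2+\frac{3L\Delta+(2M+1)(3C\sqrt L+2)}\eta .
\]
The first two terms total at most $3T\bar P/(\eta M^{3/2})$. This is at most $3\sqrt{TM}/\eta$, because $\bar P\le T^{1/6}$ implies $M^2\ge\bar P\sqrt T$. The last term is ${\cal O}(C\sqrt{TM}/\eta)$.

\textbf{Upper bound for Algorithm \ref{alg2}:}
Let $I_k$ be block $k$, and let $\bar b_k$ be its average level. Suppose that $I_{k+1}$ is a full block, and let $\Delta^{(k)}$ be the sum of $\Delta_t$ over the slots $t\ge2$ of $I_k\cup I_{k+1}$. For $t$ in these two blocks and $x\in\X$,
\begin{equation}\label{eq:avg}
\|g_t(x)-\hat g_k(x)-(b_t-\bar b_k)\|_\infty\le\Delta^{(k)} .
\end{equation}
Let $\bar x$ be the average of $x_u^*$ over $u\in I_k$. Convexity and \eqref{eq:avg} give $\hat g_k(\bar x)\le\Delta^{(k)}\one$, since the terms $b_u-\bar b_k$ average to zero. Also $f_t(\bar x)\le L^{-1}\sum_{u\in I_k}f_u(x_u^*)+\Delta^{(k)}$ for $t\in I_{k+1}$. Apply Lemma~\ref{lem:solver} with the comparator $\bar x$, and use \eqref{eq:avg} again. For every $\mu\in\Lambda$,
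\[
\sum_{t\in I_{k+1}}\big(f_t(x_t)+\mu^\top g_t(x_t)\big)\le\sum_{u\in I_k}f_u(x_u^*)+L\mu^\top(\bar b_{k+1}-\bar b_k)+\frac{3L\Delta^{(k)}+3C\sqrt L}\eta .
\]
On summing over $k$, the middle term telescopes to at most $L/\eta$. The first block and a final partial block add at most $3L/\eta$, and the unused benchmark losses are nonnegative. Thus $W_\tau\le(4L+6L\Delta+3CM\sqrt L)/\eta$. Here $M\ge T^{1/3}$, so $L\le2\sqrt{TM}$. This proves (a).

\textbf{Lower bound:}
It suffices to force each term of $R_T$ separately. We average over random instances, so some fixed instance is at least as hard. Below, the horizon is divided into $n\le T$ nonempty blocks, each of at most $2T/n$ slots.

\emph{The terms $\sqrt T$ and $\Delta^{1/3}T^{2/3}$.} Take $n=\max\{1,\lfloor\Delta^{2/3}T^{1/3}\rfloor\}$ and $\epsilon=\frac18\sqrt{n/T}$. Let $S_t$ be the index of the current block, $g_t=\frac12\one-y$, and $f_t=\frac12+\epsilon\theta_{S_t}w$. The demand is constant, and the variation is at most $2\epsilon(n-1)\le\Delta$. Since $\sum_j\tau_j^2\le2T^2/n$, Lemma~\ref{lem:info} gives
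\begin{equation}\label{eq:static}
\Reg\ge\epsilon T/2\ge c\big(\sqrt T+\Delta^{1/3}T^{2/3}\big).
\end{equation}

\emph{The demand term.} By \eqref{eq:static}, we may assume $P\ge T^{-1/2}$. Set
\[
n=\big\lfloor\min\{P^{1/2}T^{1/4},T^{1/3}\}\big\rfloor,\qquad r=\lceil2\sqrt n\rceil,\qquad m=2r+1\le7\sqrt n,\qquad\epsilon=\frac1{400}\sqrt{\frac n{T\log(eT)}} .
\]
Use Lemma~\ref{lem:hard} with $m_1=m_2=m$ and $h_1=h_2=\min\{P/(2n),1/(2m)\}$, and with $m_i=1$, $h_i=1/2$ for $i>2$. Condition \eqref{eq:cond} holds because
\[
\frac{h_1}{4m}\ge\min\Big\{\frac P{56n^{3/2}},\frac1{392n}\Big\}\ge\frac1{392}\sqrt{\frac nT}\ge\epsilon .
\]
The index $S_t$ is constant on each block. Its first two coordinates start at $r+1$ and take independent uniform $\pm1$ steps between blocks. Both are frozen once either reaches $1$ or $m$. The demand path has length at most $\sqrt2nh_1\le P$.

Let $\cal E$ be the event that the walk is never frozen. Kolmogorov's inequality gives $\Pr({\cal E})\ge1-2n/r^2\ge1/2$. On $\cal E$ the walk agrees with the unfrozen walk. That walk returns to its starting point after $i$ steps with probability at most $1/(i+1)$. Consequently,
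\[
\E\Big[1_{\cal E}\sum_j\tau_j^2\Big]\le\Big(\frac{2T}n\Big)^2\,2n\log(en)\le\frac{8T^2\log(eT)}n .
\]
Lemma~\ref{lem:info} now gives $\E\sum_t(1+\theta_{S_t}w_t)\ge T/4$.

The price $p_{S_t}$ is an affine function of $S_t$. So it is a martingale for the filtration generated by $\theta$, the learner's seed, and all observations through slot $t$. The vector $g_t(x_t)$ is adapted to this filtration. Therefore,
\[
\E\sum_tp_{S_t}^\top g_t(x_t)=\E\Big[p_{S_T}^\top\sum_tg_t(x_t)\Big]\le\sqrt N\,\E[\Fit].
\]
Summing \eqref{eq:hard}, we obtain $4N\,\Reg+\sqrt N\,\E[\Fit]\ge\epsilon T/4$. Finally, $\epsilon T\ge c\min\{P^{1/4}T^{5/8},T^{2/3}\}/\sqrt{\log T}$. This proves (b).

\subsection{Proof of Theorem \ref{th2}}\label{app:th2}
The function $v$ of Section~\ref{sec:cells} is convex on $(-\infty,0]^N$ with values in $[0,1]$, and $v(b_t)=f(x_t^*)$. Every cell has its center in $\cal B$ and lies within distance $\eta/2$ of it. So each grid point satisfies $z\le-\frac\eta2\one$. Since $a(\tilde x)=0$, the domain of every solver is a convex body. Let $\bar b_i$ be the average level of frame $i$. The polygonal curve through these averages has length at most $P$.

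\textbf{Backlog and fit:}
Consider a full frame $i+1$ that serves $\bar b_i$. By convexity of $a$,
\[
\sum_{t\in\text{frame }i+1}a(x_t)\le-z-3\sum_{z'}w_{z'}z'=-4\bar b_i .
\]
The violation accumulated in this frame is thus at most $4(\bar b_{i+1}-\bar b_i)$. Over consecutive full frames, this telescopes to at most $4$ per entry. An interval also meets at most two partial frames, which add at most $6$. Slots that play $\tilde x$ add nothing. So the backlog is at most $10$. The final $\lceil10/\eta\rceil$ slots empty the queues, which implies $\Fit=0$.

\textbf{Geometry of the cells:}
A new cell is used in the frame that creates it, so there are at most $T$ cells. Take $\delta=1/(T^2J)$. With probability at least $1-1/T$, all solvers satisfy Lemma~\ref{lem:solver}. We work on this event. Put $c_0:=1/(16N)$. We claim that each cell $b^0+B\cube$ of depth $\ell$ satisfies
\begin{equation}\label{eq:inv}
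c_0^{\ell+1}D_{\alpha_\ell}(b^0)\subseteq B\cube\subseteq D_{\alpha_\ell}(b^0).
\end{equation}
For $\ell=0$ this holds because $D_2(b^0)$ is the ball of radius $\eta/2$. Assume that it holds for a given cell. We first derive three facts about this cell.

(i) \emph{Near affinity.} Take $\lambda\in\partial v(b^0)$, and let $\tilde v(u):=v(b^0+Bu)-v(b^0)-\lambda^\top Bu$. Then $\tilde v\ge0$, and $\tilde v(u)+\tilde v(-u)\le\alpha_\ell$ on $\cube$. So $0\le\tilde v\le\alpha_\ell$ on $\cube$. By convexity, $\tilde v$ is $2\alpha_\ell$-Lipschitz on $\frac12\cube$ for the maximum norm.

(ii) \emph{Accuracy.} If the cell is complete, Lemma~\ref{lem:solver} gives $|\hat v_z-v(z)|\le2C/\sqrt{n_\ell}\le\alpha_{\ell+1}/32$ at each grid point. As $v$ is convex, $\hat v\ge v-\alpha_{\ell+1}/32$. Conversely, write any point as a convex combination of the vertices of its grid cube. By (i), this combination overestimates $v$ by at most $2\alpha_\ell/(64A)=\alpha_{\ell+1}/32$. Hence $|\hat v-v|\le\alpha_{\ell+1}/16$ on $b^0+\frac12B\cube$. The second differences of $\hat v$ and $v$ thus differ by at most $\alpha_{\ell+1}/4$. For a child centered at $b'$, this yields
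\begin{equation}\label{eq:sand}
D_{\alpha_{\ell+1}/4}(b')\cap\tfrac14B\cube\ \subseteq\ \hat D\ \subseteq\ D_{\alpha_{\ell+1}}(b').
\end{equation}

(iii) \emph{Nesting.} Let $b'=b^0+s$ lie in the core, and let $u\in D_{\alpha_{\ell+1}}(b')$. We have $b^0\pm u/2=\frac12(b'\pm u)+\frac12(b^0-s)$. By convexity and \eqref{eq:inv},
\[
v(b^0+u/2)+v(b^0-u/2)\le v(b^0+s)+v(b^0-s)+\alpha_{\ell+1}/2\le2v(b^0)+\alpha_\ell .
\]
Hence $D_{\alpha_{\ell+1}}(b')\subseteq2D_{\alpha_\ell}(b^0)\subseteq2c_0^{-\ell-1}B\cube$.

By (iii) and \eqref{eq:sand}, $\hat D$ contains $\frac18c_0^{\ell+1}D_{\alpha_{\ell+1}}(b')$. Since $\hat D/(2N)\subseteq B'\cube\subseteq\hat D$, the child satisfies \eqref{eq:inv} at depth $\ell+1$. This proves the claim.

\textbf{Number of cells:}
Let $M_\ell$ be the number of cells of depth $\ell$. A cell of depth $\ell\ge1$ exists only if $n_{\ell-1}\le T$. Then $\alpha_\ell\ge T^{-1/2}$, so $\ell\le K\sqrt{\log T}$. Write $\Xi$ for any factor of the form $e^{K\sqrt{\log T}}$. The quantities $A$, $J$, $c_0^{-N(\ell+1)}$ and fixed powers of $\log T$ are all at most $\Xi$.

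Suppose first that $\alpha_\ell\ge\epsilon_*$. A new center avoids the cores of all earlier cells of the same depth. By \eqref{eq:inv}, these centers satisfy the hypothesis of Lemma~\ref{lem:pack} with $\epsilon=\epsilon_*$ and $\gamma=c_0^{\ell+1}/4$. Therefore,
\[
M_\ell\le\Xi\,{\cal N}(\epsilon_*)=\Xi\,T\epsilon_*^2 .
\]

Suppose next that $\alpha_\ell<\epsilon_*$, so that $\ell\ge1$. Consider a parent cell with matrix $B$. By (i) and \eqref{eq:sand}, the set $\hat D$ of any of its children contains $B\cube/(16A)$. The core of that child thus contains a translate of $B\cube/(128NA)$ about its center. The centers of the children lie in the parent's core and avoid earlier cores. By a volume argument, there are at most $KA^N$ of them. At most $T/n_{\ell-1}\le T\alpha_\ell^2$ cells of depth $\ell-1$ are complete. So $M_\ell\le\Xi\,T\alpha_\ell^2$.

In both cases,
\begin{equation}\label{eq:count}
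M_\ell/\alpha_\ell\le\Xi\,T\epsilon_* .
\end{equation}

\textbf{Dynamic regret:}
Consider frame $i+1$, served by a cell of depth $\ell$. Let $r_z:=f(x_z)-v(z)\ge0$ denote the gaps of the queries in the current round. By convexity of $f$, the loss in the frame is at most
\[
v(z)+3\sum_{z'}w_{z'}v(z')+4\sum_{z'}r_{z'}\ \le\ 4v(\bar b_i)+4\alpha_\ell+4\sum_{z'}r_{z'} .
\]
The inequality uses (i) and the identity $z+3\sum_{z'}w_{z'}z'=4\bar b_i$. By convexity of $v$, the term $4v(\bar b_i)$ is at most the benchmark loss of frame $i$.

A cell serves at most $Jn_\ell$ frames. Each gap appears in at most $J$ frames, and the gaps of each solver sum to at most $C\sqrt{n_\ell}$. So one cell contributes regret at most
\[
4\alpha_\ell Jn_\ell+4J^2C\sqrt{n_\ell}\le\Xi\,C^2/\alpha_\ell .
\]
Multiply by $M_\ell$, apply \eqref{eq:count}, and sum over the depths. The result is at most $\Xi\,C^2T\epsilon_*$. The first frame, the final slots and the failure event add ${\cal O}(1/\eta)$. This proves (a).

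\textbf{Lower bound:}
If $P<T^{-1/2}$, then $T\epsilon_*=\sqrt T$ and \eqref{eq:static} applies. So let $\bar P=P$. Define $U_0:=1$ and
\[
U_i:=\min\big\{U_{i-1}\,\epsilon_*^{-1/2},\ (U_{i-1}P/\epsilon_*)^{1/2}\big\},\qquad i=1,\ldots,N .
\]
Since $\epsilon_*\le\min\{1,P\}$, induction gives $U_{i-1}\le U_i\le P/\epsilon_*$. The first branch is active exactly while $U_{i-1}\le P$. Thus the recursion takes the first branch some $k$ times and then the second branch $N-k$ times, which produces the $k$th expression in \eqref{eq:N}. Both branches are increasing in $U_{i-1}$, so no other value of $k$ gives a smaller result. Hence $U_N={\cal N}(\epsilon_*)=T\epsilon_*^2$.

Put $m_i:=\lfloor U_i/U_{i-1}\rfloor\ge1$ and $n:=\prod_im_i$. Then
\[
m_i^2\le\frac1{\epsilon_*},\qquad m_i^2\prod_{l<i}m_l\le\frac P{\epsilon_*},\qquad2^{-N}T\epsilon_*^2\le n\le T\epsilon_*^2 .
\]
Take $\epsilon:=c_1\epsilon_*$ with $c_1:=2^{-N}/(8N)$, and $h_i:=4\epsilon m_i$. Condition \eqref{eq:cond} holds, so we may use the losses of Lemma~\ref{lem:hard}. Let $S_t$ visit all $n$ indices in lexicographic order, with the first coordinate changing most slowly. Hold each index for at most $2T/n$ slots. The demand path has length at most
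\[
\sum_i2h_i\prod_{l\le i}m_l=\sum_i8\epsilon\,m_i^2\prod_{l<i}m_l\le8Nc_1P\le P .
\]
Moreover, $\sum_j\tau_j^2\le2T^2/n\le2^{N+1}T/\epsilon_*^2$. Lemma~\ref{lem:info} gives $\E\sum_t(1+\theta_{S_t}w_t)\ge T/2$, even when $S$ is known in advance.

Now suppose that the backlog is at most $Q$. We have $g_t(x_t)\le q_{t+1}-q_t$. The price lies in $[0,1]^N$ and changes $n-1$ times. Summation by parts gives
\[
\sum_tp_{S_t}^\top g_t(x_t)\le p_{S_T}^\top q_{T+1}+\sum_{t=2}^T(p_{S_{t-1}}-p_{S_t})^\top q_t\le NQn\le NQT\epsilon_*^2 .
\]
By \eqref{eq:hard}, $4N\,\Reg\ge c_1T\epsilon_*/2-NQT\epsilon_*^2$. If $Q\le c_1/(4N\epsilon_*)$, the right-hand side is at least $c_1T\epsilon_*/4$. This proves (b).

\end{document}
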